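# Information per spike determines the least worst-case bias of spike sorting without covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spikes are usually sorted once, before anyone has decided which covariates will be studied. Ventura showed that traditional sorters then bias tuning curves whenever waveform clusters overlap. She proposed giving the covariate to the sorter, and conjectured that no sorter based on waveforms alone is consistent. We determine exactly how much bias is unavoidable for a sorter that never sees the covariate. We assume that the waveform distributions are known and that waveforms depend only on spike identities. Tuning, spiking history effects and interactions between neurons are arbitrary and unknown. For long recordings and stationary covariates with finitely many values, the least worst-case error of the tuning curves, averaged over the array, is a function of the information per spike that the whole recording carries about the covariate. This function is given by a variational problem involving one spike, and a causal sorter with hard assignments comes arbitrarily close to it. For two Gaussian clusters with common covariance at distance $d$, the asymptotic mean squared error in a neuron's share of the spikes need not exceed $2\iota/d^2$ at $\iota$ nats per spike, and the constant is sharp. For overlapping, linearly independent waveform distributions, the conjecture thus holds when electrodes are sorted separately, and fails in the limit of many electrodes sorted together. We also give a polynomial-time sorter with a weaker guarantee. Finally, for recordings without noise events or joint spikes, we give conditions under which the refractory period replaces knowledge of the waveform distributions.

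spike sorting | tuning curves | mutual information | minimax bias | electrode arrays

Most of what is known about the tuning of single neurons comes from extracellular recordings, and so depends on spike sorting. The sorted spike trains are stored, shared and analyzed many times, often against covariates that were of no interest when the data were collected. One would like a single set of spike trains to serve for all of these analyses.

Ventura (1) found a basic obstacle. A covariate that modulates firing rates also changes the proportions in which the neurons on an electrode fire. Sorting errors therefore vary with the covariate, and they do not average out. She proved that the usual classification rules give inconsistent tuning curves when clusters overlap, and that soft assignments computed with the covariate do not (1, 2). A similar problem affects correlations (3). Her remedy requires that the waveforms be revisited for each new covariate. She left two questions open. Can any sorter that ignores the covariate be consistent? And when is the bias large enough to justify giving up the practice of sorting once?

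Much later work avoids sorting, by modeling waveform features jointly with behavior (4–6) or with a latent state (7), or by analyzing threshold crossings (8). The methods of refs. 4–7 rely on a model for the firing rates, and ref. 8 concerns population structure rather than single neurons. To our knowledge, no earlier result says how accurate one set of sorted spike trains can be for covariates that are unknown to the sorter.

Consider two alternating stimuli and an electrode that records two similar neurons, one driven by each stimulus. A single spike says little about the stimulus, so the sorter often mislabels it, and the two tuning curves are pulled toward each other. If a thousand other electrodes respond to the same stimuli, however, the stimulus can be read from the recording. If they do not respond to it, it cannot bias their tuning curves. This suggests that a covariate can bias many spikes only when each of them carries *new* information about it. The difficulty is that the sorter does not know what to look for, and that the neurons may depend on each other in any way.

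Our first contribution is an exact form of this principle, with matching upper and lower bounds on the error at every level of information per spike. Our second is a polynomial-time sorter whose average error vanishes for all covariates as the array and the recording grow. Our third is a sharp condition under which refractory periods reveal the confusion matrix of an existing sorter, so that its output can be corrected without the waveforms.

## 1. Background and Results

An array of $N$ electrodes is observed for $T$ time bins. A covariate $c$ takes one of $K$ values in each bin. We write $c(t)$ for its value at time $t$, and $P_c$ for the law of its whole time course. Each electrode records $I$ generators and has a bounded number of suprathreshold events per bin.

The events of the array are numbered $k=1,\dots,n$ in order of time, with ties broken by electrode, and $M=E(n)>0$. Event $k$ has time $t_k$, electrode $e_k$, waveform $a_k$ and identity $x_k$. As in ref. 1, the identity lies in a set $\mathcal X\subset\{0,1\}^I$ and lists the active generators, so noise sources and joint spikes are allowed. Our standing assumption is the following.

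**(W)** Given the covariate and all times, electrodes and identities, the waveforms are independent, and $a_k$ has density $f_{x_k}$.

The densities may differ between electrodes, although the notation omits this. They are known, except in Theorem 1.6. An *experiment* is any joint law that satisfies (W). Nothing else is assumed about the spike trains.

The recording is $\mathcal D=(t_k,e_k,a_k)_{k\le n}$. A *blind sorter* is a possibly randomized map from $\mathcal D$ to labels $\hat x_k\in\mathcal X$. It is *causal* if $\hat x_k$ uses only the first $k$ events. We write MI for mutual information, KL for Kullback–Leibler divergence, both in nats, and $|\cdot|$ for Euclidean length. The *information per spike* is $\mathrm{MI}(c;\mathcal D)/M$. It refers to the whole array, so it can be small even when every neuron is sharply tuned.

### 1.1. Background

**Measuring the error of a sorter.** Let $n_{ej}$ be the number of events on electrode $e$ while the covariate equals $j$. Let $\Gamma_{ej}(x,x')$ be the fraction of these events that have identity $x$ and label $x'$. We call a probability vector on $\mathcal X^2$ a *table*. A *loss* is a continuous, convex, nonnegative function $\Phi$ of a table. The main example is the squared error

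$$\Phi_2(\Gamma)=\Big|\sum_{x,x'}\Gamma(x,x')\,(x'-x)\Big|^2 .$$

This compares the peristimulus time histogram $\hat\lambda_i(j)$ of each sorted neuron with the histogram $\tilde\lambda_i(j)$ that perfect sorting would give. Indeed $\Phi_2(\Gamma_{ej})=\sum_i[\hat\lambda_i(j)-\tilde\lambda_i(j)]^2/\Lambda(j)^2$, where $\Lambda(j)$ is the observed event rate of the electrode. The risk of a sorter, and the part of it due to bias, are

$$R=\frac1M\,E\sum_{e,j}n_{ej}\,\Phi(\Gamma_{ej}),\qquad R_{\rm bias}=\frac1M\sum_{e,j}E(n_{ej})\,\Phi\!\left(\frac{E(n_{ej}\Gamma_{ej})}{E(n_{ej})}\right). \tag{1}$$

Empty groups contribute zero. By Jensen's inequality $R_{\rm bias}\le R$. We prove upper bounds for $R$ and lower bounds for $R_{\rm bias}$. The lower bounds also cover soft assignments, because drawing a label from a soft assignment leaves the expected tables unchanged.

**Unbiased weights.** We say that $u$ is a set of *unbiased weights with bound $B$* if

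$$\int u(a)f_x(a)\,da=x\quad\text{and}\quad |u(a)-x|\le B\qquad\text{for all }a\text{ and all }x\in\mathcal X. \tag{2}$$

Such weights exist when the $f_x$ are linearly independent. They are a standard correction for misclassification (9), and summing them gives unbiased spike counts. When clusters overlap, however, they leave the interval $[0,1]$. They are then neither hard nor soft assignments, and cannot be passed to an analysis that expects spike trains.

**Related ideas.** The conflict between an imputer and an analyst who uses other variables is known as uncongeniality (10). Dong et al. (11) reduce the bias of hard labels by assigning them jointly. Our main sorter belongs to the tradition of Blackwell approachability (12) and online multicalibration (13, 14). In multicalibration the groups are specified and the true outcomes are revealed, whereas here neither is observed. Bounding a bias by a mutual information is an idea of Russo and Zou (15).

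### 1.2. Results

**The bias–information function.** A *one-spike problem* is a joint law $\rho$ for a covariate value $c$, ranging over any finite set, and one identity $x$. A waveform $a$ is drawn from $f_x$, and a randomized rule $s$ turns it into a label $\hat x$. Let $\Gamma_j^s$ be the law of $(x,\hat x)$ given $c=j$, and set

$$i(\rho)=\mathrm{MI}(c;a),\qquad r(\rho)=\inf_s\sum_j\rho(c=j)\,\Phi(\Gamma^s_j).$$

A pair $(\nu,\kappa)$ with $\kappa>0$ is *admissible* if $r(\rho)\le\nu+\kappa\, i(\rho)$ for every $\rho$. Define

$$\beta(\iota)=\inf\{\nu+\kappa\iota:\ (\nu,\kappa)\text{ admissible}\}. \tag{3}$$

For $\iota>0$ this is the least nondecreasing concave function that lies above all the points $(i(\rho),r(\rho))$. It depends only on the waveform distributions and the loss.

In a one-spike problem the rule is designed with full knowledge of $\rho$. The first theorem shows that every bound valid in this easy setting carries over to arbitrary unknown networks.

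**Theorem 1.1.** *Let $(\nu,\kappa)$ be admissible on every electrode, let $\varepsilon>0$, and let $P_0$ be any distribution on $\{1,\dots,K\}^T$. There is a causal blind sorter such that, in every experiment,*

$$R\le \nu+\varepsilon+\kappa\,\frac{\mathrm{MI}(c;\mathcal D)+\mathrm{KL}(P_c\|P_0)}{M}+C\sqrt{\frac{KN}{M}}. \tag{4}$$

*The constant $C$ depends only on $\Phi$, $\kappa$, $\varepsilon$ and $\mathcal X$.*

The last term is a sampling error. The divergence is the cost of not knowing the statistics of the covariate, and a universal choice of $P_0$ makes it negligible. What remains cannot be improved.

To state this, we call an experiment that continues indefinitely *$\iota$-regular* if its covariate sequence is stationary, $\liminf M/T>0$, and $\limsup \mathrm{MI}(c;\mathcal D)/M\le\iota$ as $T\to\infty$.

**Theorem 1.2.** *Suppose that $N\ge2$ electrodes share the same waveform distributions. Fix a loss, $\iota>0$ and $\varepsilon>0$.*

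*(a) For each $K$, there is one causal blind sorter with $\limsup R\le\beta(\iota)+\varepsilon$ in all $\iota$-regular experiments.*

*(b) For some $K$, there is an $\iota$-regular experiment in which every blind sorter has $\liminf R_{\rm bias}\ge\beta(\iota)-\varepsilon$. This includes noncausal sorters designed for that experiment.*

Thus $\beta$ is the exact worst-case price of withholding the covariate from the sorter. The experiment in (b) has independent bins. At a given level of information, synchrony, bursting and hidden common inputs therefore add nothing to the worst case, and neither does ignorance of the tuning curves.

**Theorem 1.3.** *Parts (a) and (b) concern the squared error $\Phi_2$.*

*(a) If unbiased weights with bound $B$ exist, then $\beta(\iota)\le2B^2\iota$. If no bounded unbiased weights exist, then $\beta(0)>0$.*

*(b) Suppose that each event is a spike of one of two neurons, whose waveforms are Gaussian with a common covariance matrix and means at Mahalanobis distance $d>0$. Then*

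$$\beta(\iota)\le\frac{4\iota}{d^2}\quad\text{for all }\iota,\qquad\lim_{\iota\to0}\frac{\beta(\iota)}{\iota}=\frac4{d^2}. \tag{5}$$

*(c) Let $\mathrm{err}(\Gamma)$ be the misclassification rate of a table, and let $\mathrm{err}^*(\Gamma)$ be that of the Bayes rule that knows the table's true proportions of identities. If the $f_x$ are linearly independent, then for the loss $\Phi_2+(\mathrm{err}-2\,\mathrm{err}^*)_+^2$ there is a finite $\kappa$ with $\beta(\iota)\le\kappa\iota$ for all $\iota$.*

In (b) the two neurons have equal and opposite errors. The root mean square error in either neuron's share of the spikes is therefore asymptotically at most $\sqrt{2\iota}/d$, up to an arbitrarily small tolerance.

Part (c) shows that the bias need not be removed at the expense of individual spikes. When $\iota$ is small, one blind sorter has small bias and also makes at most about twice as many mistakes as the best rule that is told the covariate and the tuning curves.

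**Sorting once.** We can now answer the consistency question of ref. 1.

**Corollary 1.4.** *Take the squared error. Suppose that the electrodes share waveform distributions that have unbiased weights with bound $B$.*

*(a) For every $\varepsilon>0$ there is a causal blind sorter such that*

$$R\le\varepsilon+\frac{2B^2\log K}{pN}+C\sqrt{\frac{K}{pT}}$$

*in every experiment with $M\ge pNT$, stationary or not. Here $C$ depends only on $B$, $\varepsilon$ and $\mathcal X$.*

*(b) Suppose that $\omega=\int\min(f_x,f_{x'})>0$ for two different identities. There is an experiment with $K=2$ and $M=NT$ in which every blind sorter that labels each electrode from its own data has $R_{\rm bias}\ge\omega^2/4$, for all $N$ and $T$.*

Letting $\varepsilon$ decrease slowly in (a) gives $R\to0$ as $N,T\to\infty$ with $p$ and $K$ fixed. The same spike trains serve for every covariate with at most $K$ values for which (W) holds.

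As an illustration, take $d=2$, the separation of the two single-neuron clusters in the supplementary examples of ref. 1. A boundary midway between the clusters gives a silent neuron 16% of the spikes, on an array of any size. Now let the covariate take one of 16 values every 100 ms, so that it supplies at most 28 nats per second. With 500 electrodes at 20 events per second, Eq. 5 bounds the asymptotic root mean square error by 3.8% of the spikes. With 5,000 electrodes the bound is 1.2%.

**A polynomial-time sorter.** The sorter of Theorem 1.1 keeps track of exponentially many hypotheses. Consistency on large arrays can be had more cheaply.

Let $Y$ and $\hat Y$ be the $T\times IN$ matrices of true and sorted spike counts, and suppose that each electrode has at most $n_0$ events per bin. Histograms and linear regressions are computed from the statistics $Y^\top g/T$, where $g\in\mathbb R^T$ is a function of the covariate. We scale $g$ so that $|g|^2=T$ and define

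$$D(g)=\frac1T\min_w\big\{|g-Yw|^2+n_0B^2(T+IN)\,|w|^2\big\}\le1 .$$

This is the penalized error of the best linear decoder of $g$.

**Theorem 1.5.** *Suppose that every electrode has known unbiased weights with bound $B$. There is a blind sorter, consisting of one semidefinite program followed by independent rounding, with the following property. For any true spike trains, with probability at least $1-4e^{-IN}$, simultaneously for all $g$ with $|g|^2=T$,*

$$\frac1N\left|\frac{(\hat Y-Y)^\top g}{T}\right|^2\le C\,n_0B^2\left(\frac{D(g)}N+\frac IT\right), \tag{6}$$

*where $C$ is an absolute constant.*

The covariate may be continuous, and it may be chosen after the sorted data have been examined. Covariates that the population encodes well receive the strongest guarantee. Applying Eq. 6 to the scaled indicators of $K$ conditions bounds the mean squared error of the histograms by $Cn_0B^2K(1/N+I/T)$. The cost of polynomial time in this bound is a factor $K$ in place of $\log K$.

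**Unknown waveform distributions.** Often only the labels from a traditional sorter have been kept. They can play the role of waveforms, provided that they satisfy (W), but their confusion matrix is unknown. Refractory violations are commonly used to estimate contamination, usually by assuming that the contaminating spikes are independent of the neuron (16). The next result needs no independence between neurons.

Suppose that every event is a single spike of one of $I$ neurons, with $I$ known. Let $Q_{ia}$ be the probability that a spike of neuron $i$ receives the label $a\in\{1,\dots,I\}$, and suppose that $Q_{ii}\ge\frac12+\gamma$ for a known $\gamma>0$.

Fix $2\le m\le I$. A *volley* is a set of $m$ events on one electrode within less than one refractory period. Its spikes come from $m$ different neurons. We call $V$ disjoint volleys, selected by their times alone, *varied* if each set $S$ of $m$ neurons produced a fraction $p_S\ge\gamma$ of them. The $p_S$ are unknown.

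**Theorem 1.6.** *(a) If $I\le2m-2$, the labels in $V$ varied volleys yield an estimate with $E|\hat Q-Q|^2\le C/V$, where $C$ depends only on $I$ and $\gamma$.*

*(b) Suppose also that the first $V$ volleys of every electrode are varied, and lie in an initial period that contains a fraction $\phi$ of the expected events. Then a causal blind sorter that is not given $Q$ satisfies Eq. 4 for the squared error, with $\nu=0$, $\kappa=2/\gamma^2$, and an added term $C(\phi+V^{-1/2})$. Here $C$ depends only on $I$, $\gamma$ and $\varepsilon$.*

*(c) If $I=2m-1$ and $\gamma$ is small enough, two different matrices $Q$, each with suitable $p_S$, give the same expected frequencies of unordered label combinations in volleys.*

Pairs of spikes thus calibrate two neurons, triples calibrate up to four, and quadruples up to six. This is a counterpart, for observations known to come from different components, of the group-size thresholds of Vandermeulen and Scott (17) for observations known to come from the same component.

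## 2. Discussion

Ventura showed that sorting and rate estimation inform each other. Our results show that the covariate itself can be left out of this exchange when the rest of the recording can stand in for it, and that information per spike measures how well it can. Information per spike is small when the covariate changes slowly, when the array is large, or when the population code is redundant.

This also gives a criterion for her second question. The entropy rate of the covariate, divided by the event rate of the array, bounds $\iota$, and can often be computed from the experimental design. If $\beta$ is small at that value, sorting once is sufficient in principle. If $\beta(\iota)$ is large, some experiment with that information level defeats every blind sorter, and one should use the covariate (1, 2) or signed weights. The criterion does not vindicate existing sorters. By Corollary 1.4(b), a large array does not protect a sorter that treats its electrodes separately.

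The proof of Theorem 1.1 uses only the finiteness of $\mathcal X$. An "event" may therefore be a window of several bins on several electrodes, with $x$ the whole pattern of identities in it. The loss can then measure errors in synchrony or interspike intervals, and $f_x$ can include amplitude decay within the window, as long as (W) holds between windows.

There are several limitations. The errors are averages over the array, so a few neurons may remain biased. Assumption (W) excludes drift that is not modeled in the $f_x$. The constants in the sampling terms are not optimized, and we have not tested the sorters on data. Theorem 1.6 excludes noise events and joint spikes. Finally, we do not know whether $\beta$ can be attained in polynomial time.

## 3. Methods

We use the inequalities of Gibbs, Pinsker and Donsker–Varadhan, the data processing inequality (18, 19), Hoeffding's inequality, and the standard net bound for operator norms (20).

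**Proof of Theorem 1.1:** A continuous convex function on a simplex is the supremum of its affine minorants. By compactness, there is a finite set $\mathcal L$ of functions $L$ on $\mathcal X^2$ such that

$$\Phi(\Gamma)-\varepsilon/2\le\max_{L\in\mathcal L}\langle L,\Gamma\rangle\le\Phi(\Gamma)\quad\text{for all tables }\Gamma. \tag{7}$$

Let $J$ be the size of $\mathcal X$, and choose $\delta\in(0,1)$ with $-2\kappa\log(1-\delta)<\varepsilon/2$.

*Step 1: one event.* A *move* consists of a rule $s$ and positive functions $q_L(a)$, $L\in\mathcal L$, such that

$$\sum_Lq_L(a)\le1\quad\text{and}\quad q_L(a)\le(J/\delta)^2q_L(a')\qquad\text{for all }a,a'\text{ and }L.$$

We claim that for every strictly positive probability vector $\mu$ on $\mathcal L$, some move satisfies

$$v(L,x):=E_x\Big[L(x,\hat x)-\kappa\log\frac{q_L(a)}{\mu_L}\Big]<\nu+\frac\varepsilon2\quad\text{for all }L\text{ and }x. \tag{8}$$

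Here $E_x$ draws $a$ from $f_x$ and $\hat x$ from $s(\cdot\mid a)$.

The attainable vectors $v$ form a convex set. To combine two moves, average the rules arithmetically and the functions $q_L$ geometrically, which preserves both constraints. If the claim fails, this convex set misses the open orthant defined by Eq. 8. The separating hyperplane theorem then gives a probability vector $\rho$ on $\mathcal L\times\mathcal X$ such that

$$\sum_{L,x}\rho(L,x)\,v(L,x)\ge\nu+\varepsilon/2\quad\text{for every move.} \tag{9}$$

Regard $\rho$ as a one-spike problem whose covariate is $L$, with marginal probabilities $\rho_L$. Let $f(a\mid L)$ and $f(a)$ be its conditional and marginal waveform densities. With $\bar f=J^{-1}\sum_xf_x$, put

$$\tilde f_L=(1-\delta)f(\cdot\mid L)+\delta\bar f,\qquad\tilde f=(1-\delta)f+\delta\bar f=\sum_L\rho_L\tilde f_L .$$

Both lie between $\delta\bar f$ and $J\bar f$. Take $q_L=(1-\delta)\rho_L\tilde f_L/\tilde f$ when $\rho_L>0$, reading $0/0$ as 1, and take $q_L=\delta/|\mathcal L|$ otherwise. These functions satisfy the constraints on a move.

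Since $\tilde f_L\ge(1-\delta)f(\cdot\mid L)$,

$$E_\rho\log\frac{q_L(a)}{\mu_L}\ge2\log(1-\delta)+\sum_L\rho_L\log\frac{\rho_L}{\mu_L}+i(\rho)+\mathrm{KL}(f\|\tilde f)\ge2\log(1-\delta)+i(\rho).$$

By Eq. 7, $E_\rho L(x,\hat x)\le\sum_L\rho_L\Phi(\Gamma_L^s)$, and a suitable $s$ brings the right side arbitrarily close to $r(\rho)$. The infimum over moves of the left side of Eq. 9 is therefore at most

$$r(\rho)-\kappa\,i(\rho)-2\kappa\log(1-\delta)<\nu+\varepsilon/2 .$$

This contradiction proves the claim.

The inequalities in Eq. 8 are strict, so a move that works for $\mu$ works in a neighborhood of $\mu$. Countably many moves therefore suffice, and the move can be chosen as a measurable function of $\mu$.

*Step 2: the sorter.* A *hypothesis* $\theta$ consists of a time course $c'$ with $P_0(c')>0$, together with an element $L_{ej}\in\mathcal L$ for each electrode $e$ and covariate value $j$. Its initial weight is $w_0(\theta)=P_0(c')|\mathcal L|^{-KN}$. At event $k$ it *nominates* the function $L_{e_k,c'(t_k)}$.

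Let $\mu_{k,L}$ be the fraction of the current total weight held by the hypotheses that nominate $L$. These fractions are all positive. The sorter takes the move $(s_k,q_k)$ that Step 1 provides for $\mu_k$ on electrode $e_k$, and draws $\hat x_k$ from $s_k(\cdot\mid a_k)$. For each $\theta$, with nominee $L$, it then sets

$$w_k(\theta)=w_{k-1}(\theta)\,\frac{q_{k,L}(a_k)}{\mu_{k,L}} .$$

This sorter is blind and causal, and its weights are functions of $\mathcal D$. Each event multiplies the total weight by $\sum_Lq_{k,L}(a_k)\le1$, so $\sum_\theta w_n(\theta)\le1$.

*Step 3: the risk.* Let $L^*_{ej}$ maximize $\langle L,\Gamma_{ej}\rangle$, with any choice for an empty group. Let $\theta^*$ be the hypothesis formed by the true time course and these maximizers. Put

$$Z_k(L)=L(x_k,\hat x_k)-\kappa\log[q_{k,L}(a_k)/\mu_{k,L}].$$

We may assume that $\mathrm{KL}(P_c\|P_0)<\infty$, so that $w_0(\theta^*)>0$ almost surely. Eq. 7 gives

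$$\sum_{e,j}n_{ej}\Phi(\Gamma_{ej})\le\frac{n\varepsilon}2+\sum_{e,j}\ \sum_{k\in(e,j)}Z_k(L^*_{ej})+\kappa\log\frac{w_n(\theta^*)}{w_0(\theta^*)}, \tag{10}$$

where $k\in(e,j)$ ranges over the events of that group.

Consider the last term. Let $\hat P(c'\mid\mathcal D)$ be the total final weight of the hypotheses with time course $c'$. Its sum over $c'$ is at most one, and $w_n(\theta^*)\le\hat P(c\mid\mathcal D)$. Writing $H$ for entropy, Gibbs' inequality gives $E\log\hat P(c\mid\mathcal D)\le-H(c\mid\mathcal D)$. Also $-E\log P_0(c)=H(c)+\mathrm{KL}(P_c\|P_0)$. Hence

$$E\log\frac{w_n(\theta^*)}{w_0(\theta^*)}\le\mathrm{MI}(c;\mathcal D)+\mathrm{KL}(P_c\|P_0)+KN\log|\mathcal L|. \tag{11}$$

For the middle term, condition on the covariate and on all times, electrodes and identities, and reveal the pairs $(a_k,\hat x_k)$ in order. By (W) and Eq. 8, the conditional mean of $Z_k(L)$ given the past is below $\nu+\varepsilon/2$ for every $L$. Given the past, $Z_k(L)$ ranges over an interval of length at most

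$$A=2\max_{L,x,x'}|L(x,x')|+2\kappa\log(J/\delta).$$

Let $S_{ej}(L)$ be the sum, over the group $(e,j)$, of the differences between $Z_k(L)$ and its conditional mean. These are martingale differences, so $ES_{ej}(L)^2\le A^2n_{ej}$, and

$$E\max_L|S_{ej}(L)|\le A\sqrt{|\mathcal L|\,n_{ej}}.$$

Now sum over the $KN$ groups, remove the conditioning, and apply the Cauchy–Schwarz inequality. The middle term of Eq. 10 has expectation at most $(\nu+\varepsilon/2)M+A\sqrt{|\mathcal L|KNM}$.

Together with Eq. 11, this proves Eq. 4 when $KN\le M$, because then $KN/M\le\sqrt{KN/M}$. When $KN>M$, Eq. 4 holds as soon as $C\ge\max\Phi$, because admissibility forces $\nu\ge0$. Q.E.D.

*Remark.* Suppose that at event $k$ the move is computed from estimated densities $\hat f_x$. Suppose that they are chosen, using earlier events only, from a countable family for which $(\nu,\kappa)$ is admissible. Put $\eta_k=\max_x\|\hat f_x-f_x\|_1$. The conditional mean of $Z_k(L)$ then rises by at most $A\eta_k$, and nothing else in the proof changes. So Eq. 4 holds with the added term $A\,E(\sum_k\eta_k)/M$.

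**Proof of Theorem 1.2:** (a) Enumerate the Markov chains of all finite orders on $\{1,\dots,K\}$ that have uniform initial laws and positive rational transition probabilities. Let $P_0$ be their mixture, with weights $2^{-1},2^{-2},\dots$. This is a standard universal code.

Let $c$ be stationary with entropy rate $h$. The conditional entropies of finite order decrease to $h$, so some chain in the list has expected log loss per bin arbitrarily close to $h$ in the limit. The log loss of $P_0$ exceeds that of this chain by at most a constant. Since $H(c)\ge Th$, we obtain $\mathrm{KL}(P_c\|P_0)=o(T)$. Now apply Theorem 1.1 with tolerance $\varepsilon/2$ and an admissible pair for which $\nu+\kappa\iota\le\beta(\iota)+\varepsilon/2$.

(b) Let $b(y)$ be the supremum of the average of $r$ over finite weighted collections of one-spike problems whose average $i$ is at most $y$. The function $b$ is bounded, concave and nondecreasing on $[0,\infty)$, and $b(i(\rho))\ge r(\rho)$. It has a supporting line of nonnegative slope at $\iota>0$. Any increase in that slope, with the same intercept, gives an admissible pair. So $\beta(\iota)\le b(\iota)$.

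A linear program with two constraints has an optimal solution with at most two nonzero weights. There are therefore problems $\rho_1,\rho_2$ and weights $\alpha_1+\alpha_2=1$ such that

$$\sum_l\alpha_l\,i(\rho_l)\le\iota,\qquad\sum_l\alpha_l\,r(\rho_l)\ge\beta(\iota)-\varepsilon .$$

Give each electrode a type $l\in\{1,2\}$, using both types. Place one event in each bin, on a fixed schedule that gives the electrodes of type $l$ a limiting fraction $\alpha_l$ of the bins. In each bin, independently, let the covariate be a pair $(c^1,c^2)$ of independent draws from the covariate laws of $\rho_1$ and $\rho_2$. On an electrode of type $l$, draw the identity from $\rho_l(\cdot\mid c^l)$. Information adds over the bins, so this experiment is $\iota$-regular.

The covariate, identity and waveform in one bin are independent of all other waveforms and of the sorter's randomization. Averaging over these shows that any blind sorter acts on bin $t$ through some one-spike rule $s_t$.

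Let $s^e$ be the average of these rules over the $T_e$ bins of an electrode $e$ of type $l$. The expected table for electrode $e$ and covariate value $(j^1,j^2)$ is the table $\Gamma^{s^e}_{j^l}$ of problem $\rho_l$. This electrode therefore contributes at least $(T_e/T)\,r(\rho_l)$ to $R_{\rm bias}$. Summing over the electrodes proves (b). Q.E.D.

**Proof of Theorem 1.3:** Fix a one-spike problem. Let $\pi$ and $\pi_j$ be the marginal and conditional laws of $x$, and let $f$ and $f(\cdot\mid j)$ be the corresponding waveform densities. Put $\mathrm{KL}_j=\mathrm{KL}(f(\cdot\mid j)\|f)$, so that $i(\rho)$ is the average of the $\mathrm{KL}_j$. For all the upper bounds we draw $\hat x$ from the posterior $P(x\mid a)=\pi(x)f_x(a)/f(a)$. Then $(a,\hat x)$ has the same marginal law as $(a,x)$.

(a) The function $\psi(a)=E(\hat x\mid a)-u(a)$ satisfies $|\psi|\le B$ and has mean zero under $f$. Its mean under $f(\cdot\mid j)$ is $E(\hat x-x\mid c=j)$. By Pinsker's inequality,

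$$\Phi_2(\Gamma_j^s)\le B^2\|f(\cdot\mid j)-f\|_1^2\le2B^2\,\mathrm{KL}_j .$$

Averaging over $j$ gives $r(\rho)\le2B^2i(\rho)$.

As $\varphi$ ranges over bounded functions, the vectors $(\int\varphi f_x)_{x\in\mathcal X}$ fill the orthogonal complement of $\{\zeta:\sum_x\zeta_xf_x=0\}$. So bounded unbiased weights exist unless some such $\zeta$ has $\sum_x\zeta_xx\ne0$. In particular, they exist under linear independence.

If there is such a $\zeta$, integration gives $\sum_x\zeta_x=0$. After scaling, $\zeta=\pi_1-\pi_2$ for two probability vectors. Use them as two equally likely conditions. Then $i(\rho)=0$, and $E(\hat x\mid c)$ does not depend on $c$. Thus $\beta(0)\ge r(\rho)\ge|\sum_x\zeta_xx|^2/4>0$.

(b) Let $z\in\{0,1\}$ indicate the first neuron. Some affine function $y$ of the waveform is $N(dz,1)$ given $z$. Put $b_j=E(\hat z-z\mid c=j)$, so that $\Phi_2(\Gamma_j^s)=2b_j^2$.

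The residual $y-d\hat z$ is marginally standard normal, because $(a,\hat z)$ has the law of $(a,z)$. Its mean given $c=j$ is $-db_j$. The data processing and Donsker–Varadhan inequalities give

$$\mathrm{KL}_j\ge\sup_\lambda\,(-\lambda db_j-\lambda^2/2)=d^2b_j^2/2 .$$

Hence $r(\rho)\le4\,i(\rho)/d^2$.

For sharpness, take $c=z$ with $P(z=1)=p$. Then $i(\rho)\le p\,\mathrm{KL}(f_{z=1}\|f_{z=0})=pd^2/2$. A rule with error probabilities $\alpha_0$ given $z=0$ and $\alpha_1$ given $z=1$ has loss $2(1-p)\alpha_0^2+2p\alpha_1^2$.

The likelihood ratio has second moment $e^{d^2}$ under $z=0$, so the Cauchy–Schwarz inequality gives $(1-\alpha_1)^2\le\alpha_0e^{d^2}$. Either $(1-p)\alpha_0^2\ge p$, or else $\alpha_1\ge1-o(1)$ uniformly as $p\to0$. In both cases the loss is at least $2p(1-o(1))$. Thus $\beta(pd^2/2)\ge2p(1-o(1))$, which proves the limit in Eq. 5.

(c) The Bayes error is a continuous concave function of the proportions, and we write it here as $\mathrm{err}^*(\pi)$. The stated loss is therefore continuous and convex. As in ref. 21, the overall error rate of the posterior draw is

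$$E\Big[1-\sum_xP(x\mid a)^2\Big]\le2E\Big[1-\max_xP(x\mid a)\Big]=2\,\mathrm{err}^*(\pi).$$

Replacing $\pi$ by $\pi_j$ changes the error rate of any fixed rule, and hence also the Bayes error, by at most $\|\pi_j-\pi\|_1$. So

$$\mathrm{err}(\Gamma^s_j)-2\,\mathrm{err}^*(\pi_j)\le3\|\pi_j-\pi\|_1 .$$

By linear independence, $\|\pi_j-\pi\|_1$ is at most a constant times $\|f(\cdot\mid j)-f\|_1$. Pinsker's inequality and part (a) finish the proof. Q.E.D.

**Proof of Corollary 1.4:** For (a), apply Theorem 1.1 with $(\nu,\kappa)=(0,2B^2)$ and $P_0$ uniform. Then

$$\mathrm{MI}(c;\mathcal D)+\mathrm{KL}(P_c\|P_0)\le H(c)+[T\log K-H(c)]=T\log K .$$

For (b), let the covariate be an independent fair coin in each bin. Give every electrode one event per bin, with identity $x$ on heads and $x'$ on tails. As in the proof of Theorem 1.2(b), a sorter that uses only one electrode's data acts there through an averaged one-spike rule. Consider a generator on which $x$ and $x'$ differ. Its absolute biases in the two conditions are the two error probabilities of a test of $f_x$ against $f_{x'}$. These sum to at least $\omega$, so their mean square is at least $\omega^2/4$. Q.E.D.

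**Proof of Theorem 1.5:** The sorter projects an unbiased estimate onto the feasible set, as the projection mechanism of ref. 22 does, but in a norm adapted to the population activity. Condition on the true spike trains. Put

$$\ell=IN,\qquad\sigma^2=128\,n_0B^2(T+\ell),\qquad\tau^2=256\,n_0B^2\ell .$$

Call a $T\times\ell$ matrix $Z$ *flat* if its operator norm is at most $\sigma$, and $|Z^\top g|\le\tau|g|$ for all $g$ in the column space of $Y$.

Suppose that $Z$ is a sum over events of independent centered vectors of length at most $2B$, each placed in the row of its bin and the columns of its electrode. For unit vectors $g$ and $v$, Hoeffding's inequality gives

$$P(g^\top Zv>y)\le\exp(-y^2/8n_0B^2).$$

Restrict $g$ to a fixed subspace of dimension $h$, and take $1/4$-nets of the two unit spheres, of sizes at most $9^h$ and $9^\ell$. The restricted operator norm is at most twice the maximum over the nets. Taking $y^2=32\,n_0B^2(h+\ell)$ shows that its square exceeds $128\,n_0B^2(h+\ell)$ with probability at most $e^{-\ell}$. We apply this with $h=T$ and with $h=\operatorname{rank}Y\le\ell$. Thus $Z$ is flat with probability at least $1-2e^{-\ell}$.

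For a $T\times\ell$ matrix $X$, define

$$\|g\|_X^2=\sigma^2\min_w\{|g-Xw|^2+\sigma^2|w|^2\}+\tau^2|g|^2=\sigma^4g^\top(XX^\top+\sigma^2\mathrm{Id})^{-1}g+\tau^2|g|^2 .$$

For $X=Y$, the minimizer $w$ satisfies $|Yw|\le|g|$. So every flat $Z$ satisfies

$$|Z^\top g|\le\sigma|g-Yw|+\tau|Yw|\le\sqrt2\,\|g\|_Y . \tag{12}$$

Let $U$ be the count matrix obtained by replacing each $x_k$ with $u(a_k)$. By Eq. 2, $U-Y$ is flat with probability at least $1-2e^{-\ell}$, and we assume that it is. Then $|g-Uw|$ and $|g-Yw|$ differ by at most $\sigma|w|$. Each of $\|g\|_U$ and $\|g\|_Y$ is therefore at most $\sqrt3$ times the other.

The sorter chooses a probability vector on $\mathcal X$ for each event. The resulting expected count matrix $P$ is linear in these vectors, and they are chosen to minimize

$$\sup_{g\ne0}\frac{|(U-P)^\top g|}{\|g\|_U}$$

to within $1/2$. This is the operator norm of a known affine function of the probability vectors, so the minimization is a semidefinite program of polynomial size. By Eq. 12, the true identities give a value of at most $\sqrt6$. The sorter therefore attains a value of at most 3.

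The sorter then draws the labels independently from these vectors. By Eq. 2, $\mathcal X$ has diameter at most $2B$. So, given the recording, $\hat Y-P$ is flat with probability at least $1-2e^{-\ell}$. Writing $\hat Y-Y=(\hat Y-P)+(P-U)+(U-Y)$, we obtain

$$|(\hat Y-Y)^\top g|\le(2\sqrt2+3\sqrt3)\,\|g\|_Y\quad\text{for all }g.$$

When $|g|^2=T$, we have $\|g\|_Y^2\le128\,\sigma^2TD(g)+\tau^2T$. Dividing by $NT^2$ and using $D(g)\le1$ gives Eq. 6. Q.E.D.

**Proof of Theorem 1.6:** Write $\partial_v$ for differentiation in the direction $v$. Let $F$ be a multilinear homogeneous polynomial of degree $k$ in $h\ge k$ variables, with all $\binom hk$ coefficients nonzero. We need two facts.

(i) If $h\le2k-1$ and $v\ne0$, then $\partial_vF\ne0$.

(ii) If $h\le2k-2$ and $v$ has at least two nonzero entries, then $\partial_v^2F\ne0$.

They follow from the classical commutation relation for subsets (23). Let $v$ have $b$ nonzero entries, and rescale the variables to make these entries 1. Put $l=\min(k,b)$, and extract from $F$ the coefficient of one multilinear monomial of degree $k-l$ in the other variables. This operation commutes with $\partial_v$. It leaves a nonzero multilinear form $G$ of degree $l$ in $b$ variables, where $2l-b\ge1$ in case (i) and $2l-b\ge2$ in case (ii).

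Declare the multilinear monomials orthonormal. Then $\partial=\partial_v$ deletes one variable in all possible ways, and its adjoint $\partial^*$ inserts one. On forms of degree $l$, we have $\partial^*\partial-\partial\partial^*=(2l-b)\,\mathrm{Id}$. Therefore $|\partial G|^2\ge(2l-b)|G|^2>0$, which proves (i). In case (ii),

$$|\partial^2G|^2=|\partial^*\partial G|^2+(2l-2-b)|\partial G|^2>0,$$

because $\langle\partial^*\partial G,G\rangle=|\partial G|^2>0$.

(a) Represent a volley with labels $a_1,\dots,a_m$ by the monomial $z_{a_1}\cdots z_{a_m}$, and let $\hat\Psi$ be the average of these monomials over the $V$ volleys. Given the true spike trains, its mean is

$$\Psi(z)=F(Qz),\qquad F(y)=\sum_{|S|=m}p_S\prod_{i\in S}y_i ,$$

and its coefficient vector satisfies $E|\hat\Psi-\Psi|^2\le1/V$. The permitted pairs $(Q,p)$ form a compact convex set, and $Q$ is invertible by diagonal dominance.

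The map $(Q,p)\mapsto\Psi$ is injective. By (ii) and multilinearity, $\partial_v^2\Psi=0$ exactly when $Qv$ has at most one nonzero entry. So $\Psi$ determines the columns of $Q^{-1}$, and hence the rows of $Q$, up to scale and order. The row sums fix the scales, and $Q_{ii}>1/2$ fixes the order. Then $\Psi$ also determines $F$.

The derivative of the map is injective as well. Suppose that it vanishes in a direction $(\dot Q,\dot p)$ with $\dot Q\mathbf 1=0$, and put $W=\dot QQ^{-1}$. Then $W\mathbf 1=0$, and

$$\dot F(y)+\sum_{i,j}W_{ij}\,y_j\,\partial_iF(y)=0 .$$

The coefficient of $y_j^2$ gives $\sum_{i\ne j}W_{ij}\,\partial_i(\partial_jF)=0$. The form $\partial_jF$ has degree $m-1$ in $I-1\le2(m-1)-1$ variables, so (i) gives $W_{ij}=0$ for $i\ne j$. Since $W\mathbf 1=0$, we get $W=0$, and then $\dot F=0$.

An injective smooth map with injective derivative has a Lipschitz inverse on a compact set. Let $(\hat Q,\hat p)$ be a permitted pair whose polynomial is nearest to $\hat\Psi$. That polynomial is within $2|\hat\Psi-\Psi|$ of $\Psi$, which proves (a).

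(b) For any permitted $Q$, the rows of $Q^{-1}$ are unbiased weights. Diagonal dominance gives $\|Qz\|_\infty\ge2\gamma\|z\|_\infty$, so these rows have $\ell_1$ norm at most $1/(2\gamma)$. Since $\gamma\le1/2$, Eq. 2 holds with $B=1/\gamma$. By the proof of Theorem 1.3(a), the pair $(0,2/\gamma^2)$ is admissible for every permitted $Q$.

Run the sorter of Theorem 1.1 with the identity matrix on each electrode until its $V$ volleys have occurred, and with its estimate $\hat Q$ afterward. The estimate takes finitely many values. The remark after the proof of Theorem 1.1, with part (a), gives the added term.

(c) Name the $2m-1$ variables $y_0$, $y_1,\dots,y_{m-1}$ and $y'_1,\dots,y'_{m-1}$. Let the vector $w$ have entries $0$, $+1$ and $-1$ on these three groups. Summing over the permutations $\varpi$ of $\{1,\dots,m-1\}$, define

$$G_1=\sum_\varpi\prod_i(y_i+y'_{\varpi(i)}),\qquad G_2=\sum_\varpi\sum_iy_i\,y'_{\varpi(i)}\prod_{l\ne i}(y_l+y'_{\varpi(l)}).$$

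These are multilinear forms of degrees $m-1$ and $m$ in the last $2m-2$ variables. All their coefficients are positive: any $m-1$ of these variables lie in distinct pairs for some $\varpi$, and any $m$ of them meet every pair for some $\varpi$. Also $\partial_wG_1=0$ and $\partial_w^3G_2=0$.

Put

$$F=y_0\big(G_1-\tfrac\epsilon2\,\partial_wG_2\big)+G_2,\qquad v=\mathbf e_0+\epsilon w,$$

where $\mathbf e_0$ is the basis vector of $y_0$. Then

$$\partial_v^2F=2\epsilon\,\partial_0\partial_wF+\epsilon^2\partial_w^2F=-\epsilon^2\partial_w^2G_2+\epsilon^2\partial_w^2G_2=0 .$$

Let $\Theta$ be the linear map that sends $\mathbf e_0$ to $v$ and fixes the other basis vectors, and let $\Delta=\operatorname{diag}(\Theta^{-1}\mathbf 1)$. The form $F'(y)=F(\Theta\Delta y)$ has zero second derivative along every axis, so it is multilinear. It also satisfies $F'(\mathbf 1)=F(\mathbf 1)$.

Take any stochastic matrix $Q$ with positive entries and diagonal entries above $1/2$, and put $Q'=\Delta^{-1}\Theta^{-1}Q$. For small $\epsilon\ne0$, the matrix $Q'$ has the same properties and differs from $Q$, and both $F$ and $F'$ have all coefficients positive. Finally, $F'(Q'z)=F(Qz)$. Dividing both forms by $F(\mathbf 1)$ gives the two required models. Q.E.D.
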